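# Streaming logistic regression with online standardized data of infinite variance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Online standardization divides each covariate of a data stream by its running standard deviation. It is used to stabilize stochastic gradient processes on data with outliers. We ask what such a process estimates, in binary logistic regression, when the variance does not exist. For covariates with finite means and step-sizes of order $n^{-\alpha}$, we obtain three necessary and sufficient conditions on the covariates whose coefficients are non-zero. The last iterate is consistent exactly when their tails are $o(x^{-2/(2-\alpha)})$. The averaged estimator is consistent exactly when they belong to the domain of attraction of the normal law. Either estimator is strongly consistent exactly when their variances are finite. Averaging can therefore destroy consistency: for intermediate power tails, it multiplies the true coefficient by a random factor whose limit law has support $[0,2]$. For heavier tails the coefficient tends to zero, and the process fits the regression that omits the covariate.

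**KEYWORDS**

Data stream; Heavy tails; Logistic regression; Online standardization; Stochastic approximation; Stochastic gradient

## 1. Introduction

### 1.1. Background

The covariates of a data stream cannot be standardized in advance, but they can be standardized with the means and variances of the observations already received. Duarte, Monnez and Albuisson [5] studied this method for linear regression. Lalloué, Monnez and Albuisson [10] extended it to logistic regression and proved almost sure convergence when the covariates have fourth moments. In their experiments on two datasets with outliers, every process using raw data exploded numerically and no standardized process did. Their best results came from averaging the standardized iterates and converting this average to the original units.

Since the method is most useful on data with outliers, it is natural to ask: *what does it estimate when the standard deviation by which it divides has no finite limit?* The regression problem remains well posed, and offline maximum likelihood remains strongly consistent with first moments only [11]. The standardized parameter, however, no longer exists. The process follows a random target that escapes to infinity, at a different speed in each coordinate.

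We determine exactly when the coefficients are still recovered, and we describe two ways in which the recovery fails. The consistency criteria allow dependent covariates and require no regularity of the tails.

Subsection 1.2 states the problem and Subsection 1.3 relates it to earlier work. Section 2 contains the results and two remedies. Section 3 applies them to the processes tested in [10]. The proofs follow the conclusion, in Appendices A and B.

### 1.2. Formulation of the problem

A prime denotes transposition, and a.s. means almost surely. Put $d=p+1$. The observations are independent copies of $(R,S)$, where $R=(R^1\ \dots\ R^p\ 1)'$ and $S\in\{0,1\}$. Define

$$h(t)=\frac1{1+e^{-t}},\qquad F(u)=E\left[\ln(1+e^{R'u})-SR'u\right],\quad u\in\mathbb R^d .$$

Throughout, assume:

(H1a) $R^1,\dots,R^p$ satisfy no affine relation, and $\pi=P(S=1\mid R)$ lies in $(0,1)$ a.s.

(H1b) $E\|R\|<\infty$.

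Then $F$ is Lipschitz and strictly convex, with gradient $E[R(h(R'u)-S)]$. Moreover, for some $c_0>0$,

$$F(u)\ge E\left[\min(\pi,1-\pi)\,|R'u|\right]\ge c_0\|u\|, \tag{1}$$

because the middle term is a norm. Thus $F$ has a unique minimizer $\beta$. If the logistic model holds, which we do not need, $\beta$ is its parameter in the original units. We call $R^k$, $k\le p$, *active* if $\beta^k\ne0$.

The problem is to find all laws of $(R,S)$ for which online standardization recovers $\beta$.

### 1.3. Comparison with other formulations

**A.** The closest result is Theorem 2.1 of [10], which gives a sufficient condition for convergence. It allows a convex constraint and general step and batch sizes. We work in the setting of all the experiments of [10]: no constraint, polynomial step-sizes and a fixed batch size. To our knowledge, neither necessary conditions nor infinite variances have been treated for this process.

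**B.** Stochastic gradient descent with noise of infinite variance is studied in [2, 3, 16], without online standardization. There, heavy tails change the rate and the limit law of a consistent estimator. Here consistency itself is lost, through the standardization. Clipped processes for logistic regression with finite second moments are analyzed in [4].

**C.** A random preconditioner [1, 6] multiplies the gradient and leaves the target fixed, whereas online standardization moves the target. Ross, Mineiro and Langford [15] normalize covariates by running scales. They bound the regret and do not study consistency of the coefficients.

**D.** The domain of attraction of the normal law is familiar from self-normalized sums [8] and from the ratio of a maximum to a sum [12]. Lemma A.1(ii) below is a known fact of this kind [9, 12], reproved for completeness. Controlling a moving target through the length of its path is an idea of Zinkevich [17]. Two further steps are needed here: removing the noise with first moments only, and controlling the last iterate when the coordinates relax on different random time scales.

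## 2. Approach: Consistency criteria for the stochastic gradient process

### 2.1. Definition and convergence

Split the observations $(R_j,S_j)$ into consecutive batches $I_0,I_1,\dots$ Each $I_n$, $n\ge1$, has $m$ elements, and the initial sample $I_0$ has at least $\max(m,2)$. Let $M_n^k$ and $\sigma_n^k$ be the empirical mean and standard deviation of $R^k$ over $I_0\cup\dots\cup I_{n-1}$. A zero standard deviation is replaced by $1$. Set $M_n^d=0$, $\sigma_n^d=1$ and $\Gamma_n=\operatorname{diag}(1/\sigma_n^k)$.

Starting from a fixed $X_1$, the process of [10] is

$$\widetilde Z_j=\Gamma_n(R_j-M_n)\quad(j\in I_n),\qquad X_{n+1}=X_n-\frac{a_n}m\sum_{j\in I_n}\widetilde Z_j\left(h(\widetilde Z_j'X_n)-S_j\right). \tag{2}$$

Its average, in the sense of [14], is $\overline X_n=\frac1n\sum_{j\le n}X_j$. Let $P_n=I-e_dM_n'$, where $e_d$ is the last basis vector. In the original units, the two estimators are

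$$\widehat\beta_n=P_n\Gamma_nX_n,\qquad \widetilde\beta_n=P_n\Gamma_n\overline X_n .$$

The second is the estimator defined by equation (22) of [10]. Assume:

(H2) $a_n>0$ and $a_n\sim cn^{-\alpha}$, with $c>0$ and $\frac12<\alpha<1$.

Put $\kappa^*=2/(2-\alpha)$, which lies in $(\frac43,2)$. Consider the following conditions on a covariate, as $x\to\infty$:

(C1) $x^{\kappa^*}P(|R^k|>x)\to0$.

(C2) $x^2P(|R^k|>x)\,/\,E[(R^k)^2\wedge x^2]\to0$.

(C3) $E[(R^k)^2]<\infty$.

Condition C2 characterizes the domain of attraction of the normal law [7]. We have C3 $\Rightarrow$ C2 $\Rightarrow$ C1, and both implications are strict.

**Theorem 2.1.** *Under H1a,b and H2:*

*(a) $\widehat\beta_n\to\beta$ in probability if and only if every active covariate satisfies C1.*

*(b) $\widetilde\beta_n\to\beta$ in probability if and only if every active covariate satisfies C2.*

*(c) $\widehat\beta_n\to\beta$ a.s. if and only if every active covariate satisfies C3. The same holds for $\widetilde\beta_n$.*

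*In each case, if an active $R^k$ violates the condition, convergence fails for the $k$-th component. In (c), it then fails with probability one.*

We say that $R^k$ has *tail index* $\kappa$ if $P(|R^k|>x)$ is regularly varying with exponent $-\kappa$. For $\kappa<2$, let $\Xi$ be a stable subordinator of index $\kappa/2$, and define

$$\Lambda(\kappa)=\int_0^1\sqrt{\frac{\Xi(t)}{t\,\Xi(1)}}\;dt .$$

**Theorem 2.2.** *Assume H1a,b and H2, and that every active covariate satisfies C1. If $R^k$ has tail index $\kappa<2$, then*

$$\widetilde\beta_n^k\longrightarrow\beta^k\Lambda(\kappa)\quad\text{in law}.$$

*The law of $\Lambda(\kappa)$ has support $[0,2]$ and mean strictly less than $1$.*

For $J\subset\{1,\dots,p\}$, let $\beta_{[J]}$ minimize $F$ subject to $u^k=0$ for $k\in J$. It is the parameter of the regression that omits these covariates.

**Theorem 2.3.** *Assume H1a,b and H2. Suppose that, for some $\kappa<\kappa^*$, we have $P(|R^k|>x)\ge x^{-\kappa}$ for all $k\in J$ and all large $x$.*

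*(a) For $k\in J$, both $\widehat\beta_n^k$ and $\widetilde\beta_n^k$ tend to $0$ a.s. If $\kappa<\frac43$, this holds without H2, for all positive step-sizes with $\sum a_n/\sqrt n<\infty$.*

*(b) Theorems 2.1 and 2.2 also hold with $\beta_{[J]}$ in place of $\beta$, the active covariates being those of $\beta_{[J]}$. In particular, if the covariates outside $J$ have finite variances, both estimators converge a.s. to $\beta_{[J]}$.*

**Remark 1.** Two conventions of [10] do not affect these results: omitting a fixed number of initial iterates from the average, and leaving binary covariates unscaled.

### 2.2. Discussion and possible extensions

**A.** The exponent $\kappa^*$ has a heuristic explanation. In the original units, coordinate $k$ learns with step-size $a_n/(\sigma_n^k)^2$, so it needs about $n^\alpha(\sigma_n^k)^2$ steps to correct an error. With tail index $\kappa<2$, $(\sigma_n^k)^2$ is of order $n^{2/\kappa-1}$, and an outlier changes it by a constant factor about once in $n$ steps. Correction is faster than disturbance when $\kappa>\kappa^*$.

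**B.** The averaged estimator fails earlier because it adds iterates expressed in different units. Equation (A9) shows that it behaves like $\beta^k\cdot\frac1n\sum_{j\le n}\sigma_j^k/\sigma_n^k$. The limit factor $\Lambda(\kappa)$ does not depend on the step-size or the batch size.

**C.** The condition $\sum a_n/\sqrt n<\infty$ is one of the hypotheses of [10]. Hence a covariate with tail index below $\frac43$ is erased for every step-size allowed there.

**D.** There are two remedies. The first keeps the process and converts the iterates before averaging them. The second changes the scale and uses the standard device of clipping [13].

**Proposition 2.4.** *Assume H1a,b and H2.*

*(a) If every active covariate satisfies C1, then $\frac1n\sum_{j\le n}\widehat\beta_j\to\beta$ in probability. The convergence is a.s. if every active covariate has a finite moment of order $\kappa^*$.*

*(b) For $k\le p$, replace $\sigma_n^k$ by the mean of $|R_j^k-M_i^k|$ over $j\in I_i$, $1\le i<n$, or by $1$ while this is zero or undefined. Multiply the $j$-th summand of (2) by $\min(1,\ln(n+1)/\|\widetilde Z_j\|)$. Then $\widehat\beta_n$ and $\widetilde\beta_n$ converge a.s. to $\beta$, with no further condition on the tails.*

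**E.** For a tail equivalent to a constant times $x^{-\kappa^*}$, Theorem 2.1 proves inconsistency, but we do not identify a limit law. Covariates without a mean are also left open.

## 3. Application

### 3.1. Step-size

The schedules tested in [10] are $c/(b+n)^{2/3}$ and $c/(b+\lfloor n/\tau\rfloor)^{2/3}$. Both satisfy H2 with $\alpha=\frac23$. All twelve standardized processes of that study therefore have the threshold $\kappa^*=\frac32$, whatever their batch size and level size $\tau$.

The statements below follow from the theorems and concern streams of new observations. Resampling a fixed dataset, as in the experiments of [10], produces bounded covariates.

### 3.2. Comparison for a Student covariate

Let $R^1$ be active, with a Student law with $\kappa>1$ degrees of freedom. Let the other covariates have finite variances.

**Table 1.** Behaviour of the estimates of $\beta^1$ for $\alpha=2/3$.

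| Degrees of freedom | Last iterate $\widehat\beta_n^1$ | Averaged estimator $\widetilde\beta_n^1$ |
|---|---|---|
| $\kappa>2$ | $\to\beta^1$ a.s. | $\to\beta^1$ a.s. |
| $\kappa=2$ | $\to\beta^1$ in probability, not a.s. | $\to\beta^1$ in probability, not a.s. |
| $3/2<\kappa<2$ | $\to\beta^1$ in probability, not a.s. | $\to\beta^1\Lambda(\kappa)$ in law |
| $\kappa=3/2$ | inconsistent | inconsistent |
| $1<\kappa<3/2$ | $\to0$ a.s. | $\to0$ a.s. |

### 3.3. Effect on another covariate

Let $p=2$ and let the second covariate $R^2$ be uniform on $\{0,1\}$. Put $R^1=\xi+2R^2$, where $\xi$ is an independent Student variable with $1<\kappa<\frac32$. Suppose $P(S=1\mid R)=h(R^1-R^2)$, so that the true coefficient of $R^2$ is $-1$. Then

$$P(S=1\mid R^2=0)=\tfrac12,\qquad P(S=1\mid R^2=1)=E[h(\xi+1)]>\tfrac12 .$$

By Theorem 2.3, both estimates of this coefficient converge a.s. to $h^{-1}(E[h(\xi+1)])>0$. The model is correct and both estimators converge, yet a bounded covariate receives the wrong sign.

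## 4. Conclusion

The tails that online standardization tolerates depend on the estimator and on the mode of convergence, and Theorem 2.1 gives the exact boundary in each case. Beyond these boundaries, a coefficient may be multiplied by a random factor or removed from the regression. Neither failure produces an explosion of the estimates, so their numerical stability does not establish their validity. Converting the iterates to the original units before averaging them removes the first failure. A first-moment scale combined with clipping removes both.

## Appendix A. Proof of the convergence theorem

Translating the covariates leaves $(X_n)$ and C1–C3 unchanged. It acts on $\beta,\widehat\beta_n,\widetilde\beta_n$ by one invertible linear map that preserves the first $p$ coordinates. We may thus assume $E[R^k]=0$ for $k\le p$, so that $M_n\to0$ a.s. Let $T_n$ be the $\sigma$-field generated by the batches $I_0,\dots,I_{n-1}$.

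For $k\le d$, define

$$W_i^k=1+\frac1m\sum_{j\in I_i}(R_j^k)^2,\qquad Q_n^k=\sum_{i=0}^{n-1}W_i^k,$$

using only the first $m$ observations when $i=0$. The $W_i^k$, $i\ge0$, are i.i.d. and $E\sqrt{W_0^k}<\infty$.

Call $k$ *heavy* if $E[(R^k)^2]=\infty$, and then put $s_n^k=\sqrt{Q_n^k/n}$. In that case $s_n^k\ge1$ and $s_n^k\to\infty$ a.s. Otherwise, let $s_n^k$ be the constant a.s. limit of $\sigma_n^k$. In both cases the $s_n^k$ are bounded below by a positive constant, and

$$\sigma_n^k/s_n^k\to1\ \text{ a.s.},\qquad \sqrt n\,s_n^k\ \text{ is non-decreasing}. \tag{A1}$$

Put

$$\Delta_n=\operatorname{diag}(1/s_n^k),\qquad b_n=\Delta_nX_n,\qquad \overline b_n=\Delta_n\overline X_n,\qquad B_n=P_n\Gamma_n\Delta_n^{-1}.$$

Then $\widehat\beta_n=B_nb_n$, $\widetilde\beta_n=B_n\overline b_n$ and $B_n\to I$ a.s. For $k\le p$, $B_n$ simply multiplies coordinate $k$ by $s_n^k/\sigma_n^k$. It therefore suffices to study $b_n$ and $\overline b_n$.

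When a heavy $k$ is fixed, we omit it from $W,Q,s$ and write

$$q(x)=P(W_0>x),\qquad v(x)=E[W_0\wedge x]=\int_0^xq(t)\,dt .$$

Let $\gamma=1/(2-\alpha)\in(\frac23,1)$ and $A_n=n^{1-\alpha}$. With $\xi=(R^k)^2$, we have

$$P(\xi>mx)\le q(x)\le mP(\xi>x-1),\qquad \tfrac1mE[\xi\wedge x]\le v(x)\le1+E[\xi\wedge mx].$$

Consequently,

$$\text{C1}\iff x^\gamma q(x)\to0,\qquad \text{C2}\iff xq(x)/v(x)\to0. \tag{A2}$$

We begin with two lemmas on the scales.

**Lemma A.1.** *Let $k$ be heavy and $\epsilon>0$. Almost surely: (i) $\sup_{n\ge i}s_i/s_n=O(i^\epsilon)$; (ii) $W_n>Q_n$ infinitely often.*

*Proof.* (i) Fix $i$. The block sums $Q_{li}-Q_{(l-1)i}$, $l\ge1$, are i.i.d. Let $\nu_l$ be the rank of the first among the first $l$, in decreasing order, with ties broken by independent uniform labels. Then $Q_{li}\ge\nu_lQ_i$, so

$$s_i^2/s_n^2\le(l+1)/\nu_l\qquad\text{for }li\le n<(l+1)i .$$

The rank $\nu_l$ is uniform on $\{1,\dots,l\}$. Given the order of the first $l$ blocks, it increases by one at the next block with probability $\nu_l/(l+1)$. Hence $\nu_l/(l+1)$ is a martingale, and $\sqrt{(l+1)/\nu_l}$ is a submartingale with mean at most $2\sqrt{(l+1)/l}\le3$. Doob's inequality gives

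$$P\left(\sup_{n\ge i}s_i/s_n>i^\epsilon\right)\le3i^{-\epsilon}.$$

The Borel–Cantelli lemma proves (i) along powers of two. By (A1), passing from $i$ to the next power of two costs a factor at most $\sqrt2$.

(ii) We use Lévy's conditional Borel–Cantelli lemma: if $\chi_n\in[0,1]$ is $T_{n+1}$-measurable, then a.s. the series $\sum\chi_n$ and $\sum E[\chi_n\mid T_n]$ converge or diverge together. Both

$$1_{\{W_n>Q_n\}}\qquad\text{and}\qquad\chi_n=\frac{q(Q_n)\,(W_n\wedge Q_n)}{v(Q_n)}$$

lie in $[0,1]$ and have conditional mean $q(Q_n)$. Thus $\sum\chi_n<\infty$ a.s. on the event that $W_n\le Q_n$ eventually. On this event, concavity gives $v(Q_{n+1})\le v(Q_n)(1+\chi_n)$ for large $n$, so $v(Q_n)$ is bounded. Since $v(Q_n)\to E[W_0]=\infty$, the event is null. □

**Lemma A.2.** *Let $k$ be heavy and $\Lambda_n=\frac1n\sum_{j\le n}s_j/s_n$.*

*(i) Under C1, $E[s_n]=o(\sqrt{A_n})$.*

*(ii) Under C2, $\Lambda_n\to1$ in probability.*

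*(iii) If $R^k$ has tail index $\kappa<2$, then $\Lambda_n\to\Lambda(\kappa)$ in law.*

*Proof.* (i) By (A2), $v(x)=o(x^{1-\gamma})$ and $E[\sqrt{W_0}\,1_{\{W_0>x\}}]=o(x^{1/2-\gamma})$. For $x=n^{1/\gamma}=nA_n$, we obtain

$$E\sqrt{Q_n}\le\sqrt{nv(x)}+nE\left[\sqrt{W_0}\,1_{\{W_0>x\}}\right]=o(\sqrt x).$$

(ii), (iii) Let $U_n(t)=Q_{\lceil nt\rceil}/Q_n$. Up to an error tending uniformly to zero, $\Lambda_n=\int_0^1\sqrt{U_n(t)}\,t^{-1/2}dt$. Divide $[0,1]$ into $l$ intervals of equal mass for $t^{-1/2}dt$. For any non-decreasing function with values in $[0,1]$, the upper and lower sums differ by at most $2/l$. It is therefore enough to identify the finite-dimensional limits of $U_n$.

Under C2, choose $x_n\to\infty$ with $nv(x_n)=x_n$. By (A2),

$$nq(x_n)\to0,\qquad nE[(W_0\wedge x_n)^2]=2n\int_0^{x_n}tq(t)\,dt=o(x_n^2).$$

Truncation at $x_n$ and Chebyshev's inequality give $Q_{\lceil nt\rceil}/x_n\to t$ in probability. Hence $U_n(t)\to t$.

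In case (iii), $W_0$ has tail index $\kappa/2<1$. Its normalized sums converge without centering to a positive stable law of that index ([7], VIII.8 and XIII.6). By independence of the increments, $U_n$ converges in finite-dimensional law to $\Xi(\cdot)/\Xi(1)$. □

*Proof of Theorem 2.1.* **Part 1.** Removal of the noise.

Write (2) as $X_{n+1}=X_n-a_n\Delta_nG_n$, where

$$G_n=\frac1m\sum_{j\in I_n}B_n'R_j\left(h(R_j'B_nb_n)-S_j\right).$$

Conditional expectations given $T_n$ are integrals over the batch $I_n$. Thus $g_n=E[G_n\mid T_n]$ is the gradient at $b_n$ of the convex function $u\mapsto F(B_nu)$. Also,

$$|G_n^k|\le\zeta_n\sqrt{W_n^k},\qquad\text{where }\ \zeta_n=\max_k\frac{s_n^k}{\sigma_n^k}\left(1+|M_n^k|\right)\to1\ \text{ a.s.} \tag{A3}$$

and $\zeta_n$ is $T_n$-measurable.

Set $H_n^k=G_n^k1_{\{W_n^k\le Q_n^k\}}$ for heavy $k$, and $H_n^k=G_n^k$ otherwise. Let $D_n=E[H_n\mid T_n]$. Since $Q_n^k\ge n$ and $\sqrt{W_0^k}$ is integrable, (A3) gives $D_n-g_n\to0$ a.s. It also gives a non-random $\ell$ such that a.s. $\|D_n\|\le\ell$ for large $n$.

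For heavy $k$,

$$(H_n^k/s_n)^2\le2\zeta_n^2\,nW_n/Q_{n+1},$$

and $E[W_n/Q_{n+1}]=1/(n+1)$ by exchangeability. For the other coordinates, $E[W_n^k]<\infty$. Hence $E[\|\Delta_nH_n\|^21_{\{\zeta_n\le2\}}]$ is bounded. Since $\sum a_n^2<\infty$ and eventually $\zeta_n\le2$, the series $\sum a_n\Delta_n(H_n-D_n)$ converges a.s., by the $L^2$ martingale convergence theorem.

Next, let $K_n=\sum_{1\le i<n}a_i\Delta_i(G_i-H_i)$. Only its heavy coordinates can be non-zero. For these, $s_i\ge1$ and $W_i\le(i+1)s_{i+1}^2$ give

$$\frac{|K_n^k|}{s_n}\le\sum_{1\le i<n}\zeta_ia_i\sqrt{i+1}\;1_{\{W_i>Q_i\}}\,\frac{s_{i+1}}{s_n}.$$

Each term tends to zero as $n\to\infty$. Take $0<\epsilon<\alpha-\frac12$. By Lemma A.1(i), the terms are bounded, uniformly in $n$, by a random constant times $i^{1/2-\alpha+\epsilon}1_{\{W_i>Q_i\}}$. This is a.s. summable, because $P(W_i>Q_i)\le1/(i+1)$. By dominated convergence, $\Delta_nK_n\to0$ a.s.

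Define

$$Y_n=X_n+K_n-\sum_{i\ge n}a_i\Delta_i(H_i-D_i),\qquad y_n=\Delta_nY_n .$$

We have shown that a.s.

$$Y_{n+1}=Y_n-a_n\Delta_nD_n,\qquad y_n-b_n\to0,\qquad \|D_n\|\le\ell\ \text{ for large }n. \tag{A4}$$

Convexity gives $\langle g_n,b_n-u\rangle\ge F(B_nb_n)-F(B_nu)$ for all $u$. Since $F$ is Lipschitz, we can replace $g_n,b_n,B_n$ by $D_n,y_n,I$ at a cost $o(1)(1+\|y_n\|+\|u\|)$, uniformly in $u$. Expanding a square in (A4), we obtain a.s. a sequence $\epsilon_n\to0$ such that, for all $n$ and all $z\in\mathbb R^d$,

$$\|Y_{n+1}-z\|^2\le\|Y_n-z\|^2-2a_n\Big[F(y_n)-F(\Delta_nz)-\epsilon_n\big(1+\|y_n\|+\|\Delta_nz\|\big)\Big]. \tag{A5}$$

In Parts 2 and 3, we fix an outcome for which (A4) and (A5) hold.

**Part 2.** Tracking the moving target.

Put $\theta_j=\Delta_j^{-1}\beta$ and $L_n=\sum_{j\le n}\|\theta_{j+1}-\theta_j\|$. We show that, along any subsequence on which $L_n=o(\sqrt{A_n})$,

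$$\max_{j\le n}\|Y_j-\theta_n\|=o(\sqrt{A_n}),\qquad\sum_{j\le n}a_j\|b_j-\beta\|=o(A_n). \tag{A6}$$

Let $f_j=F(y_j)-F(\beta)\ge0$ and $r_j=\|Y_j-\theta_j\|$. By (1), $1+\|y_j\|+\|\beta\|\le C(1+f_j)$. Hence (A5) with $z=\theta_j$ gives non-negative $\epsilon_j'\to0$ such that

$$\|Y_{j+1}-\theta_j\|^2\le r_j^2-a_jf_j+a_j\epsilon_j' .$$

The left side is at least $r_{j+1}^2-2r_{j+1}\|\theta_{j+1}-\theta_j\|$. Put $r^*=\max_{j\le n+1}r_j$. Summing gives, uniformly in $i\le n$,

$$r_{i+1}^2+\sum_{j\le i}a_jf_j\le o(A_n)+2r^*L_n .$$

It follows that $r^*=o(\sqrt{A_n})$, and then that $\sum_{j\le n}a_jf_j=o(A_n)$.

The first claim in (A6) follows from $\|Y_j-\theta_n\|\le r^*+L_n$. For the second, convexity and uniqueness of the minimizer give, for each $\eta>0$, a constant $C_\eta$ such that $\|y_j-\beta\|\le\eta+C_\eta f_j$. Let $n\to\infty$, then $\eta\to0$, and use $y_j-b_j\to0$.

**Part 3.** The last iterate.

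Suppose that, along a subsequence, there are integers $N=N(n)\in[n/2,n)$ such that

$$1+\max_{N\le j\le n}\|Y_j-\theta_n\|^2=o\big((n-N)a_n\big),\qquad\max_{N\le j\le n}\|\Delta_j\theta_n-\beta\|\to0. \tag{A7}$$

We show that $y_n\to\beta$ along this subsequence, by treating the coordinates in decreasing order of scale.

For $N\le j\le n$, put

$$V_j=Y_j-\theta_n,\qquad\tau_j^k=\max_{N\le i\le j}s_i^k .$$

By (A1), $s_j^k\le\tau_j^k\le\sqrt2s_j^k$. Let $t_j^l$ be the $l$-th largest of $\tau_j^1,\dots,\tau_j^d$. It is non-decreasing in $j$ and bounded away from zero. Put $N_l=N+\lfloor l(n-N)/d\rfloor$. We prove by induction on $l=1,\dots,d$ that

$$\max\left\{|V_j^k|/\tau_j^k:\ N_l\le j\le n,\ \tau_j^k\ge t_j^l\right\}\to0. \tag{A8}$$

Fix $\eta>0$ and let $\mu=\min\{F(u)-F(\beta):\|u-\beta\|\ge\eta/2\}>0$. Choose $\eta_0\in(0,\eta]$ such that $F(u)-F(\beta)\le\mu/8$ whenever $\|u-\beta\|\le2\sqrt d\,\eta_0$. Let $\pi_j$ be the projection of $V_j$ on the box

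$$\prod_k\left[-\eta_0\tau_j^k,\ \eta_0\tau_j^k\right],$$

and let $\Phi_j=\|V_j-\pi_j\|$. The boxes increase with $j$, so $\Phi_{j+1}\le\|V_{j+1}-\pi_j\|$.

Take $n$ large and $N_{l-1}\le j<n$. The vector $V_j-\pi_j$ vanishes on the coordinates with $\tau_j^k>t_j^l$. For $l=1$ there are no such coordinates, and for $l>1$ this follows from the induction hypothesis. There are two cases.

a) Suppose $\Phi_j>\eta t_j^l$. Then $\|\Delta_jV_j\|\ge\Phi_j/t_j^l>\eta$. By (A7), $\|y_j-\beta\|\ge\eta/2$, so $f_j\ge\mu$. The point $z=\theta_n+\pi_j$ satisfies $\|\Delta_jz-\beta\|\le2\sqrt d\,\eta_0$. For this $z$, the bracket in (A5) at step $j$ is at least $f_j-\mu/8-C\epsilon_j(1+f_j)\ge\mu/4$. Therefore

$$\Phi_{j+1}^2\le\Phi_j^2-\mu a_j/2 .$$

b) Suppose $\Phi_j\le\eta t_j^l$. Since $Y_{j+1}-Y_j\to0$, we have $\Phi_{j+1}\le2\eta t_j^l$.

By (A7), $\Phi_{N_{l-1}}^2=o\big(\sum_{N_{l-1}\le j<N_l}a_j\big)$. Hence case b) occurs before time $N_l$. From then on, the two cases together keep $\Phi_j\le2\eta t_j^l$. For $N_l\le j\le n$ and $\tau_j^k\ge t_j^l$, this gives

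$$|V_j^k|\le\eta_0\tau_j^k+2\eta t_j^l\le3\eta\tau_j^k .$$

This proves (A8). Taking $l=d$ yields $y_n-\beta=\Delta_nV_n\to0$.

**Part 4.** Sufficiency of the three conditions.

Assume that every active covariate satisfies C1. By (A1),

$$|s_{j+1}^k-s_j^k|\le s_{j+1}^k-s_j^k+2s_j^k/j ,$$

and therefore

$$L_n\le\sum_{k\text{ heavy and active}}|\beta^k|\Big(s_{n+1}^k+2\sum_{j\le n}s_j^k/j\Big).$$

Lemma A.2(i) gives $E[L_n]=o(\sqrt{A_n})$. Every subsequence thus has a further subsequence along which Part 2 applies a.s. Hence (A6) holds in probability.

Take $N=n-\lceil\delta_nn\rceil$, where the deterministic sequence $\delta_n$ tends to zero so slowly that the first condition of (A7) holds in probability. For heavy $k$ and $N\le j\le n$,

$$N/n\le(s_n/s_j)^2\le Q_n/Q_N,\qquad E[1-Q_N/Q_n]=1-N/n\to0 .$$

So the second condition also holds in probability. Passing to subsequences again, Part 3 gives $b_n\to\beta$ in probability. This proves sufficiency in (a).

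For every $k$, put $\Lambda_n^k=\frac1n\sum_{j\le n}s_j^k/s_n^k$, which equals $1$ if $k$ is not heavy. Since $s_j^k/s_n^k\le\sqrt{n/j}\le(n/j)^\alpha$,

$$\left|\overline b_n^k-\beta^k\Lambda_n^k\right|\le\frac1n\sum_{j\le n}\Big(\frac nj\Big)^\alpha\|b_j-\beta\|\le\frac C{A_n}\sum_{j\le n}a_j\|b_j-\beta\|\to0 \tag{A9}$$

in probability. Lemma A.2(ii) now proves sufficiency in (b).

If every active covariate satisfies C3, then $\theta_n$ is constant and $L_n=0$. Thus (A6), (A9) and (A7) with $N=\lceil n/2\rceil$ hold a.s. along the whole sequence. This proves sufficiency in (c).

In Parts 5 to 7, we fix a heavy $k$ and exclude convergence of the $k$-th component to any constant $w\ne0$.

**Part 5.** Necessity of C3.

By Lemma A.1(ii), a.s. $s_n/s_{n+1}\le\frac34$ for infinitely many $n$. By (A4), $Y_{n+1}-Y_n\to0$ and $b_n=O(A_n)=o(n)$. Along these $n$,

$$|y_{n+1}^k|\le\tfrac34|y_n^k|+o(1),\qquad|\overline b_{n+1}^k|\le\tfrac34|\overline b_n^k|+o(1).$$

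So a.s. neither $b_n^k$ nor $\overline b_n^k$ has a finite non-zero limit.

**Part 6.** Necessity of C1.

Suppose $\limsup x^\gamma q(x)>0$, and put $\psi(x)=\sup_{t\le x}t^\gamma q(t)$. There are a constant $C_0$ and an unbounded set of $x$ such that $\psi(x)\le C_0x^\gamma q(x)$. This is immediate if $\psi$ is bounded. Otherwise, for each large $z$, take $x\le z$ with $x^\gamma q(x)\ge\psi(z)/2$.

Let $x\to\infty$ in this set, and put $n=\lceil1/q(x)\rceil$. Since $v(x)\le\psi(x)x^{1-\gamma}/(1-\gamma)$ and $\psi(x)\ge1$, there is a constant $C_1$ such that

$$v(x)\le C_1xq(x),\qquad n^{2-\alpha}\le C_1x .$$

Consider the event that exactly one of $W_0,\dots,W_{n-1}$ exceeds $x$ and that the others sum to at most $10C_1x$. By Markov's inequality, its probability is at least

$$nq(x)\left[(1-q(x))^{n-1}-\frac{(n-1)v(x)}{10C_1x}\right]\ge e^{-1}-\frac1{10}-o(1)\ge\frac14 .$$

Fix a small $\delta>0$ and let $N=n+\lceil\delta n\rceil$. Independently, some $W_i$ with $n\le i<N$ exceeds $x$ with probability at least $1-e^{-\delta}$. Given both events, the first such value and the earlier exceedance are i.i.d. So, with probability at least $(1-e^{-\delta})/8$, both events occur and the later value is at least the earlier one. In that case

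$$Q_n\ge x,\qquad Q_N\ge(1+c_1)Q_n,\qquad\text{where }c_1=1/(1+10C_1).$$

For small $\delta$ and large $x$, this implies $s_N^2\ge(1+c_1/2)s_n^2$.

Outside an event of probability tending to zero, $\|D_j\|\le\ell$ for all $j\ge n$. By (A1) and (A4), we then have

$$\frac{|Y_N^k-Y_n^k|}{s_n}\le\frac{\sqrt2\,\ell}{s_n^2}\sum_{j=n}^{N-1}a_j\le\frac{C\delta n^{2-\alpha}}{Q_n}\le CC_1\delta,$$

where $C$ is non-random and independent of $\delta$. Thus, with probability bounded away from zero as $x\to\infty$,

$$\sqrt{1+c_1/2}\;|y_N^k|\le|y_n^k|+CC_1\delta .$$

If $b_n^k\to w$ in probability, it follows that $\sqrt{1+c_1/2}\,|w|\le|w|+CC_1\delta$ for every small $\delta$. Hence $w=0$.

**Part 7.** Necessity of C2.

We first show that a short stretch of iterates cannot contribute much to the average, whatever the tails of the other covariates. By (1), (A5) with $z=0$, and $F(0)=\ln2$, we have for large $j$

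$$c_0a_j\|y_j\|\le2a_j+\|Y_j\|^2-\|Y_{j+1}\|^2 . \tag{A10}$$

For large $n$ and $n<N\le2n$, (A1) and (A4) give

$$\|Y_n\|^2-\|Y_N\|^2\le2\langle Y_n,Y_n-Y_N\rangle=2\sum_{j=n}^{N-1}a_j\langle\Delta_jY_n,D_j\rangle\le2\sqrt2\,\ell\,\|y_n\|\sum_{j=n}^{N-1}a_j .$$

Sum (A10), first from a fixed index to $n$, and then from $n$ to $N-1$. Using H2 and $y_j-b_j\to0$, we obtain a non-random $C_2$ such that, a.s. for large $n$ and all $n<N\le2n$,

$$\frac1n\sum_{j\le n}\|b_j\|\le C_2,\qquad\frac1{N-n}\sum_{j=n}^{N-1}\|b_j\|\le C_2(1+\|b_n\|). \tag{A11}$$

Now suppose that condition C2 fails. By (A2), there are a constant $C_1$ and an unbounded set of $x$ such that $v(x)\le C_1xq(x)$. Let $x\to\infty$ in this set. Put $\lambda=1/(8C_1)$ and $n_0=\lfloor\lambda/q(x)\rfloor$. For $n\le2n_0$,

$$P(Q_n\ge x)\le nv(x)/x\le\tfrac14 .$$

By the first bound in (A11), the mean of $P(\|b_n\|>16C_2)$ over $n_0<n\le2n_0$ is at most $\frac18+o(1)$. Choose a deterministic $n$ in this range for which this probability is at most $\frac14$. The event

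$$\{Q_n<x,\ \|b_n\|\le16C_2\}$$

belongs to $T_n$ and has probability at least $\frac12$.

Fix a small $\delta>0$ and let $N=n+\lceil\delta n\rceil$. Independently of $T_n$, some $W_i$ with $n\le i<N$ exceeds $x$ with probability at least $1-e^{-\delta\lambda}$. When both events occur, $Q_N\ge2Q_n$. If (A11) also holds, then

$$|\overline b_N^k|\le\sqrt{\frac{nQ_n}{NQ_N}}\;|\overline b_n^k|+\frac{\sqrt2}N\sum_{j=n+1}^N\|b_j\|\le\frac{|\overline b_n^k|}{\sqrt2}+C\delta,$$

where $C$ is non-random and independent of $\delta$. This happens with probability bounded away from zero as $x\to\infty$. If $\overline b_n^k\to w$ in probability, then $|w|\le|w|/\sqrt2+C\delta$ for every small $\delta$. Hence $w=0$. □

## Appendix B. Proofs of the additional results

*Proof of Theorem 2.2.* The convergence follows from (A9) and Lemma A.2(iii). Put $U(t)=\Xi(t)/\Xi(1)$. Since $0\le U\le1$, we have $0\le\Lambda(\kappa)\le2$.

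Fix $0<t_0<t_1<1$ and $\epsilon>0$. The increments of $\Xi$ are independent and have unbounded support. So, with positive probability, the increment over $[t_0,t_1]$ exceeds $(1-\epsilon)\Xi(1)$. Then $U\le\epsilon$ before $t_0$ and $U\ge1-\epsilon$ after $t_1$. Letting $t_1\downarrow t_0$ and $\epsilon\downarrow0$ shows that $2(1-\sqrt{t_0})$ belongs to the support, which is therefore $[0,2]$.

The same argument shows that $U(t)$ is not constant for $0<t<1$. Since $E[U(t)]=\lim E[U_n(t)]=t$, strict concavity gives $E\sqrt{U(t)}<\sqrt t$. Hence $E[\Lambda(\kappa)]<1$. □

*Proof of Theorem 2.3.* (a) Choose $\rho>0$ such that

$$(1+\rho)\kappa<2,\qquad\sum a_nn^{-\rho}<\infty .$$

Under H2, any $\rho$ slightly larger than $1-\alpha$ works. In the second case of the statement, take $\rho=\frac12$.

Fix $k\in J$, which is heavy. For large $x$, $q(x)\ge(mx)^{-\kappa/2}$. Thus

$$P(Q_n\le n^{1+\rho})\le\exp\left(-nq(n^{1+\rho})\right)$$

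is summable, and a.s. $s_n\ge n^{\rho/2}$ for large $n$. Relations (A1) and (A3) do not use H2. They give, for large $n$,

$$|X_{n+1}^k-X_n^k|\le2a_nn^{-\rho/2}\sqrt{W_n}.$$

The series $\sum a_nn^{-\rho}\sqrt{W_n}$ has finite expectation. By Kronecker's lemma, $X_n^k=o(n^{\rho/2})$ a.s., and the same holds for $\overline X_n^k$. Dividing by $\sigma_n^k$ proves (a).

(b) In (A5), take $z^k=Y_n^k$ for $k\in J$, and drop these coordinates from the left side. Since $y_n^k\to0$ for $k\in J$ and $F$ is Lipschitz, the remaining coordinates satisfy (A5) with a new sequence $\epsilon_n\to0$ and with $F$ restricted to $\{u:u^k=0,\ k\in J\}$. This restriction is convex and Lipschitz, satisfies (1), and has the unique minimizer $\beta_{[J]}$. Parts 2 to 4 and the proof of Theorem 2.2 therefore apply to it. Parts 5 to 7 exclude every non-zero limit and need no change. □

*Proof of Proposition 2.4.* (a) The second relation in (A6) implies $\frac1n\sum_{j\le n}\|b_j-\beta\|\to0$. Since $\widehat\beta_j=B_jb_j$ and $B_j\to I$, the first claim follows from Part 4.

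If $E|R^k|^{\kappa^*}<\infty$, then $E[W_0^\gamma]<\infty$. As $\gamma<1$, the Marcinkiewicz–Zygmund strong law gives $Q_n=o(n^{1/\gamma})$ a.s., that is, $s_n=o(\sqrt{A_n})$. The bound on $L_n$ in Part 4 then shows that (A6) holds a.s.

(b) For $k\le p$, the new scale converges a.s. to $E|R^k|\in(0,\infty)$. Take this constant as $s_n^k$, so that $\Delta_n=\Delta$ is constant and again $B_n\to I$. In Part 1, let $H_n$ be $G_n$ with its summands clipped. The process is now $X_{n+1}=X_n-a_n\Delta H_n$, and we take $K_n=0$.

For large $n$, clipping affects only observations with $\|R_j\|>\ln(n+1)/(2\|\Delta\|)$. Hence $D_n-g_n\to0$ by H1b. Moreover, $\|\Delta H_n\|\le\ln(n+1)$ and $\sum a_n^2\ln^2(n+1)<\infty$, so the martingale series converges. Thus (A4) and (A5) hold. Since $\theta_n$ is constant, the argument for sufficiency in Theorem 2.1(c) gives the a.s. convergence of both estimators. □
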